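\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\ui}{\mathbf{u}^{\mathrm{I}}}
\newcommand{\ut}{\mathbf{u}^{\mathrm{trgt}}}
\newcommand{\vh}{\hat{\mathbf{v}}}
\newcommand{\va}[1]{\mathbf{v}_{\mathrm{A},#1}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\lA}{\lambda_{\mathrm{A}}}
\newcommand{\lI}{\lambda_{\mathrm{I}}}
\newcommand{\g}[1]{g_{\mathrm{#1}}}
\newcommand{\Ord}{\mathcal{O}}

\title{A short proof of dendritic error backpropagation\\ from an exact mismatch recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning in a hierarchy of brain areas requires that errors at the output reach synapses far upstream. Sacramento, Costa, Bengio and Senn showed that a circuit of pyramidal cells and interneurons can do this: when feedback is weak, its local plasticity rule approximates error backpropagation. Their derivation carries a perturbation expansion down, up and again down the network. Here, we give a shorter proof. At any steady state, and for any feedback strength, the mismatch between soma and basal dendrite obeys the backpropagation recursion exactly, with secant slopes in place of derivatives. One Lipschitz estimate then yields the theorem, for every depth and with the original orders of error. The same estimate proves that the steady states stay bounded, which the expansion takes for granted. Finally, the proof shows that only the teaching input to the output area has to be weak.
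\end{abstract}

\section*{Introduction}

A synapse in an early sensory area affects behaviour only through many later stages of processing. Artificial networks determine how such a synapse should change by error backpropagation (backprop; Rumelhart et al., 1986). Sacramento et al.\ (2018a,b) proposed a cortical implementation, in which interneurons cancel the predictable part of the top-down input to pyramidal cells. What is left on the apical dendrite shifts the somatic potential and thereby instructs the basal synapses.

Their main theorem concerns a \emph{self-predicting} network, one whose lateral weights are matched to its bottom-up and top-down weights. It says that, for weak feedback, the steady-state weight changes agree to leading order with those of backprop. The obstacle in proving it is recurrence. Errors alter the hidden activities, these alter the output, and the output alters the errors. The existing derivations linearize the transfer function area by area (Sacramento et al., 2018a,b; Max et al., 2024), so that each step inherits an approximation from the previous one.

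Here we observe that the downward pass needs no approximation. We first describe the exact recursion and then state the theorem in a form that contains the original one. The proof occupies the first three paragraphs of the supplementary analysis and uses only the mean value theorem and the triangle inequality.

\section*{Results}

\subsection*{Somato-dendritic mismatches backpropagate exactly}

Consider areas $0,\dots,N$, a fixed input $\br_0$ and a target $\ut$. The pyramidal cells of area $k\geq1$ have somatic potentials $\bu_k$, rates $\br_k=\phi(\bu_k)$ and basal predictions $\vh_k=a_k\bW_{k,k-1}\br_{k-1}$. Here $\phi$ acts componentwise and $a_k\in(0,1]$ is the dendritic attenuation. Each hidden area also has apical potentials $\va{k}$ and interneuron potentials $\ui_k$. The steady states of a self-predicting network are the solutions of (see Methods)
\begin{align}
\bu_k&=\vh_k+\lA\va{k},\qquad \va{k}=\bW_{k,k+1}\left[\phi(\bu_{k+1})-\phi(\ui_k)\right] &&(0<k<N),\label{eq:hid}\\
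\ui_k&=(1-\lI)\,\vh_{k+1}+\lI\,\bu_{k+1} &&(0<k<N),\label{eq:int}\\
\bu_N&=(1-\lambda)\,\vh_N+\lambda\,\ut.\label{eq:out}
\end{align}
The conductance ratios $\lA,\lI,\lambda\in[0,1)$ measure apical coupling, interneuron nudging and output nudging. Sacramento et al.\ take all three to be equal. Keeping them apart adds no step to the proof. The bottom-up weights change by
\begin{equation}
\Delta\bW_{k,k-1}=\eta_k\left[\phi(\bu_k)-\phi(\vh_k)\right]\br_{k-1}^T.\label{eq:rule}
\end{equation}

We follow the mismatch $\bd_k=\bu_k-\vh_k$. By Eq.~\ref{eq:int}, each interneuron falls short of its pyramidal partner by the fixed fraction $1-\lI$ of the partner's mismatch. Eq.~\ref{eq:hid} therefore reads
\begin{equation}
\bd_k=\gamma\,\bW_{k,k+1}\,\bS_{k+1}\,\bd_{k+1},\qquad \gamma\equiv\lA(1-\lI),\label{eq:rec}
\end{equation}
where the diagonal matrix $\bS_{k+1}$ holds the secant slopes of $\phi$ between $\ui_k$ and $\bu_{k+1}$. This has the form of the backprop recursion, and it has no remainder term. It remains to see that the slopes and the output error are close to their feedforward values.

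\subsection*{Weak output nudging turns plasticity into backprop}

The reference feedforward network is given by $\br_0^-=\br_0$, $\bu_k^-=a_k\bW_{k,k-1}\br^-_{k-1}$ and $\br_k^-=\phi(\bu_k^-)$. With $\bD_k=\operatorname{diag}\phi'(\bu_k^-)$, its output error sent back to area $k$ through the top-down weights is
\begin{equation}
\bdel_k=\Bigg(\prod_{l=k}^{N-1}\bW_{l,l+1}\bD_{l+1}\Bigg)(\ut-\bu_N^-).\label{eq:delta}
\end{equation}
The index $l$ increases from left to right, an empty product is the identity, and $\gamma^0=1$. All constants below, including $\lambda_0$ and those in $\Ord(\cdot)$, depend only on $\phi$, the network dimensions, and bounds on $\bW_{k,k-1}$, $\bW_{k,k+1}$, $\br_0$ and $\ut$. They do not depend on $a_k$, $\lA$, $\lI$, $\lambda$ or the choice of steady state.

\medskip\noindent
\textbf{Theorem.} \emph{Let $\phi'$ be bounded and Lipschitz. There is $\lambda_0>0$ such that, for $0\leq\lambda\leq\lambda_0$, every solution of Eqs.~\ref{eq:hid}--\ref{eq:out} satisfies, for $1\leq k\leq N$,}
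\begin{align}
\vh_k&=\bu_k^-+\Ord(\lambda\gamma^{N-k+1}),\label{eq:Tv}\\
\bu_k-\vh_k&=\lambda\gamma^{N-k}\left[\bdel_k+\Ord(\lambda)\right],\label{eq:Td}\\
\Delta\bW_{k,k-1}&=\eta_k\,\lambda\gamma^{N-k}\left[\bD_k\bdel_k(\br^-_{k-1})^T+\Ord(\lambda)\right].\label{eq:Tw}
\end{align}

The result of Sacramento et al.\ is the case $\lA=\lI=\lambda$. Then $\gamma=\lambda(1-\lambda)$, and the theorem gives their two formulas,
\begin{align}
\bu_k&=\bu_k^-+\lambda^{N-k+1}\bdel_k+\Ord(\lambda^{N-k+2}),\label{eq:Su}\\
\Delta\bW_{k,k-1}&=\eta_k\left[\lambda^{N-k+1}\bD_k\bdel_k(\br^-_{k-1})^T+\Ord(\lambda^{N-k+2})\right].\label{eq:Sw}
\end{align}
For general top-down weights the leading term is the feedback alignment update (Lillicrap et al., 2016). For symmetric weights, $\bW_{k,k+1}=\bW_{k+1,k}^T$, it is the backprop update, up to a factor that can be put into $\eta_k$ (Eq.~\ref{eq:bp}). The network without a teacher needs no separate argument: at $\lambda=0$ the theorem says that $\bu_k=\vh_k=\bu_k^-$ and $\Delta\bW_{k,k-1}=0$, whatever the values of $\lA$ and $\lI$.

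The hypothesis on $\phi$ holds for the logistic and soft rectifying functions of the original work. In the supplementary analysis we extend the result to every smooth $\phi$ under the boundedness that the original derivation presupposes. We also show there that steady states exist.

\section*{Discussion}

The agreement between the dendritic circuit and backprop rests on one identity and one estimate. The identity holds at all coupling strengths, and the estimate asks only that $\lambda$ be small. Errors are scaled by $\lA(1-\lI)$ at each area. Stronger top-down drive onto the interneurons thus weakens the error signals, but to leading order leaves their direction unchanged.

\paragraph{Comparison to previous approaches}
The model and the theorem for $\lA=\lI=\lambda$ are due to Sacramento et al.\ (2018a,b), who also write down the steady-state equations. After a separate induction for the network without a teacher, they make three passes through the areas. The first derives an approximate error recursion, the second compares the activities with the feedforward ones, and the third recomputes the errors at the feedforward state. Each pass carries a remainder whose order depends on the area. In our proof the first pass is an identity, the second is an inequality between norms, and the third pass and the separate induction disappear. Max et al.\ (2024) rederive error propagation in this circuit, again by expanding the apical potentials area by area, and assume weak interneuron nudging in order to do so. We are not aware of an earlier derivation for this circuit that avoids such expansions.

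The ingredients have precedents. The somato-dendritic mismatch is the central quantity of Urbanczik and Senn (2014) and of Senn et al.\ (2024). The plan of finding an exact recursion at the perturbed state, and only then letting that state approach the feedforward one, is the one Whittington and Bogacz (2017) use for predictive coding; Rosenbaum (2022) writes out the resulting product formula. In predictive coding the derivative $\phi'$ is built into the dynamics, so the recursion is exact by design. Whittington and Bogacz (2019) discuss the kinship between that model and the dendritic one. Passing finite differences through a network by means of secant slopes is familiar from interval analysis (Krawczyk and Neumaier, 1985) and from feature attribution (Shrikumar et al., 2017). Our contribution is to notice that the interneurons produce such a recursion exactly, and to close the recurrent loop with a single estimate.

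The weak feedback limit goes back to Xie and Seung (2003). That weak output nudging can replace it is known for energy-based networks (Scellier and Bengio, 2017; Millidge et al., 2022). The present argument uses no energy function and allows arbitrary top-down weights.

\paragraph{Scope of the result}
Like the original theorem, ours concerns noise-free steady states of a self-predicting network. We do not treat the stability of these states, nor the separate question of how the lateral weights are learned. One remark in the original derivation needs a qualification. The output updates are described there as exactly equal to those of backprop. The two rules have the same form, but they are evaluated at different activities. We show below that they differ by $\Ord(\lambda^3)$ in the original regime, and that this order is attained.

\section*{Methods}

\textbf{Neuron and network model.} Without noise, the model of Sacramento et al.\ (2018a) is, for $0<k<N$,
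\begin{align*}
\dot{\bu}_k&=-\g{lk}\bu_k+\g{B}\left(\bW_{k,k-1}\br_{k-1}-\bu_k\right)+\g{A}\left(\va{k}-\bu_k\right),\\
\dot{\bu}^{\mathrm I}_k&=-\g{lk}\ui_k+\g{D}\left(\bW^{\mathrm{IP}}_{k,k}\br_k-\ui_k\right)+\g{I}\left(\bu_{k+1}-\ui_k\right),\\
\dot{\bu}_N&=-\g{lk}\bu_N+\g{B}\left(\bW_{N,N-1}\br_{N-1}-\bu_N\right)+\g{som}\left(\ut-\bu_N\right),
\end{align*}
with $\va{k}=\bW_{k,k+1}\phi(\bu_{k+1})+\bW^{\mathrm{PI}}_{k,k}\phi(\ui_k)$. We have summed the excitatory and inhibitory teaching conductances into the totals $\g{I}$ and $\g{som}$. The attenuation factors are $a_k=\g{B}/(\g{lk}+\g{B}+\g{A})$ for $k<N$ and $a_N=\g{B}/(\g{lk}+\g{B})$. The network is self-predicting when
\[
\bW^{\mathrm{PI}}_{k,k}=-\bW_{k,k+1},\qquad \frac{\g{D}}{\g{lk}+\g{D}}\,\bW^{\mathrm{IP}}_{k,k}=a_{k+1}\bW_{k+1,k}.
\]
Setting the time derivatives to zero then gives Eqs.~\ref{eq:hid}--\ref{eq:out}, with
\[
\lA=\frac{\g{A}}{\g{lk}+\g{B}+\g{A}},\qquad \lI=\frac{\g{I}}{\g{lk}+\g{D}+\g{I}},\qquad \lambda=\frac{\g{som}}{\g{lk}+\g{B}+\g{som}}.
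\]
The factors $a_k$, and with them the reference network, vary with $\g{A}$. This is harmless: since $a_k\leq1$, the quantities $\bu_k^-$, $\br_k^-$, $\bD_k$ and $\bdel_k$ are $\Ord(1)$ uniformly.

\medskip\noindent
\textbf{Synaptic plasticity.} Eq.~\ref{eq:rule} is the dendritic prediction rule (Urbanczik and Senn, 2014), applied at a steady state. Following Sacramento et al., we compare it with gradient descent in the reference network on the loss
\[
\mathcal{L}=-\sum_i\int_0^{u^-_{N,i}}f_i(\nu)\,d\nu,\qquad f_i(\nu)=\phi\big((1-\lambda)\nu+\lambda u_i^{\mathrm{trgt}}\big)-\phi(\nu).
\]
Write $\mathbf{f}(\bu)$ for the vector with entries $f_i(u_i)$. By the chain rule, the gradient step $-\eta\,\partial\mathcal{L}/\partial\bW_{k,k-1}$ is the positive factor $a_k\cdots a_N$ times
\begin{equation}
\Delta\bW^{\mathrm{bp}}_{k,k-1}=\eta\Bigg(\prod_{l=k}^{N-1}\bD_l\bW_{l+1,l}^T\Bigg)\mathbf{f}(\bu_N^-)\,(\br^-_{k-1})^T.\label{eq:bpdef}
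\end{equation}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Krawczyk R, Neumaier A (1985) Interval slopes for rational functions and associated centered forms. \emph{SIAM J Numer Anal} 22:604--616.
\item Lillicrap TP, Cownden D, Tweed DB, Akerman CJ (2016) Random synaptic feedback weights support error backpropagation for deep learning. \emph{Nat Commun} 7:13276.
\item Max K, Kriener L, Pineda Garc\'ia G, Nowotny T, Jaras I, Senn W, Petrovici MA (2024) Learning efficient backprojections across cortical hierarchies in real time. \emph{Nat Mach Intell} 6; arXiv:2212.10249.
\item Millidge B, Song Y, Salvatori T, Lukasiewicz T, Bogacz R (2022) Backpropagation at the infinitesimal inference limit of energy-based models. arXiv:2206.02629.
\item Rosenbaum R (2022) On the relationship between predictive coding and backpropagation. \emph{PLoS ONE} 17; arXiv:2106.13082.
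\item Rumelhart DE, Hinton GE, Williams RJ (1986) Learning representations by back-propagating errors. \emph{Nature} 323:533--536.
\item Sacramento J, Costa RP, Bengio Y, Senn W (2018a) Dendritic error backpropagation in deep cortical microcircuits. arXiv:1801.00062.
\item Sacramento J, Costa RP, Bengio Y, Senn W (2018b) Dendritic cortical microcircuits approximate the backpropagation algorithm. \emph{Adv Neural Inf Process Syst} 31:8721--8732.
\item Scellier B, Bengio Y (2017) Equilibrium propagation: bridging the gap between energy-based models and backpropagation. \emph{Front Comput Neurosci} 11:24.
\item Senn W, Dold D, Kungl AF, Ellenberger B, Jordan J, Bengio Y, Sacramento J, Petrovici MA (2024) A neuronal least-action principle for real-time learning in cortical circuits. \emph{eLife} 12:RP89674.
\item Shrikumar A, Greenside P, Kundaje A (2017) Learning important features through propagating activation differences. \emph{Proc 34th Int Conf Mach Learn}.
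\item Urbanczik R, Senn W (2014) Learning by the dendritic prediction of somatic spiking. \emph{Neuron} 81:521--528.
\item Whittington JCR, Bogacz R (2017) An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity. \emph{Neural Comput} 29:1229--1262.
\item Whittington JCR, Bogacz R (2019) Theories of error back-propagation in the brain. \emph{Trends Cogn Sci} 23:235--250.
\item Xie X, Seung HS (2003) Equivalence of backpropagation and contrastive Hebbian learning in a layered network. \emph{Neural Comput} 15:441--454.
\end{list}}

\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplementary information}
\subsection*{Supplementary analysis}

The first three paragraphs prove the theorem. In them we fix an arbitrary solution of Eqs.~\ref{eq:hid}--\ref{eq:out}.

\medskip\noindent
\textbf{Exact propagation of mismatches.} Eq.~\ref{eq:int} gives $\bu_{k+1}-\ui_k=(1-\lI)\,\bd_{k+1}$. By the mean value theorem, applied to each component,
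\begin{equation}
\phi(\bu_{k+1})-\phi(\ui_k)=(1-\lI)\,\bS_{k+1}\bd_{k+1}.\label{eq:mvt}
\end{equation}
Here $\bS_{k+1}$ is diagonal, and its $i$-th entry is $\phi'$ at a point between $u^{\mathrm I}_{k,i}$ and $u_{k+1,i}$, hence between $\hat v_{k+1,i}$ and $u_{k+1,i}$. Eq.~\ref{eq:hid} now becomes Eq.~\ref{eq:rec}, while Eq.~\ref{eq:out} says that $\bd_N=\lambda(\ut-\vh_N)$. Therefore
\begin{equation}
\bd_k=\lambda\gamma^{N-k}\Bigg(\prod_{l=k}^{N-1}\bW_{l,l+1}\bS_{l+1}\Bigg)(\ut-\vh_N).\label{eq:exact}
\end{equation}

\medskip\noindent
\textbf{Distance to the feedforward state.} Let $E=\|\ut-\vh_N\|$. Since $\phi'$ is bounded, Eq.~\ref{eq:exact} gives $\bd_k=\Ord(\lambda\gamma^{N-k}E)$. For the same reason $\phi$ is Lipschitz, so for some constant $C$
\[
\|\vh_{k+1}-\bu^-_{k+1}\|\leq C\,\|\bu_k-\bu_k^-\|\leq C\left(\|\vh_k-\bu_k^-\|+\|\bd_k\|\right).
\]
As $\vh_1=\bu_1^-$ and $\gamma\leq1$, induction on $k$ yields
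\begin{equation}
\vh_k-\bu_k^-=\Ord(\lambda\gamma^{N-k+1}E).\label{eq:up}
\end{equation}
The case $k=N$ gives $E\leq\|\bdel_N\|+\Ord(\lambda E)$. Hence $E\leq2\|\bdel_N\|=\Ord(1)$ if $\lambda_0$ is small enough, and Eq.~\ref{eq:up} becomes Eq.~\ref{eq:Tv}.

\medskip\noindent
\textbf{From secants to derivatives.} Both $\vh_k$ and $\bu_k=\vh_k+\bd_k$ are now within $\Ord(\lambda)$ of $\bu_k^-$. Since $\phi'$ is Lipschitz, $\bS_k=\bD_k+\Ord(\lambda)$. Thus each factor after $\lambda\gamma^{N-k}$ in Eq.~\ref{eq:exact} is within $\Ord(\lambda)$ of the corresponding bounded factor in Eq.~\ref{eq:delta}, which proves Eq.~\ref{eq:Td}. In the same way, the mean value theorem gives $\phi(\bu_k)-\phi(\vh_k)=[\bD_k+\Ord(\lambda)]\,\bd_k$ and $\br_{k-1}=\br^-_{k-1}+\Ord(\lambda)$. Inserting these and Eq.~\ref{eq:Td} into Eq.~\ref{eq:rule} proves Eq.~\ref{eq:Tw}. \hfill$\square$

\medskip\noindent
\textbf{Recovery of the original statements.} For symmetric weights, inserting $\mathbf{f}(\bu_N^-)=\lambda[\bD_N\bdel_N+\Ord(\lambda)]$ into Eq.~\ref{eq:bpdef} gives
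\begin{equation}
\Delta\bW^{\mathrm{bp}}_{k,k-1}=\eta\lambda\left[\bD_k\bdel_k(\br^-_{k-1})^T+\Ord(\lambda)\right].\label{eq:bp}
\end{equation}
So for $\gamma>0$ and $\eta_k=\eta/\gamma^{N-k}$ we have $\Delta\bW_{k,k-1}=\Delta\bW^{\mathrm{bp}}_{k,k-1}+\Ord(\eta\lambda^2)$. When $\lA=\lI=\lambda>0$, Eq.~\ref{eq:Sw} shows that the original choice $\eta_k=\eta/\lambda^{N-k}$ does equally well. The intermediate formulas of Sacramento et al.\ can then be read off as well, wherever the left-hand sides are defined:
\begin{align*}
\va{k}&=\bd_k/\lambda=\lambda^{N-k}\bdel_k+\Ord(\lambda^{N-k+1}),\\
\ui_{k-1}&=\vh_k+\lambda\bd_k=\bu_k^-+\Ord(\lambda^{N-k+2}),\\
\phi(\bu_k)-\phi(\ui_{k-1})&=(1-\lambda)\bS_k\bd_k=\lambda^{N-k+1}\bD_k\bdel_k+\Ord(\lambda^{N-k+2}).
\end{align*}

\medskip\noindent
\textbf{Other transfer functions.} The original derivation states no regularity hypothesis on $\phi$. Its Taylor remainders presuppose that $\phi'$ is locally Lipschitz and that the steady states considered stay bounded as $\lambda\to0$. That situation reduces to ours. Choose a bounded interval containing all entries of $\bu_k$, $\ui_k$, $\vh_k$, $\bu_k^-$ and $\ut$, and outside it replace $\phi$ by its tangent lines at the endpoints. No quantity in the theorem changes, and $\phi'$ becomes bounded and Lipschitz.

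The proof also covers rectifiers away from their kink. Suppose that $\phi$ is Lipschitz, and that $\phi'$ exists and is uniformly Lipschitz within a fixed distance of each entry of each $\bu_k^-$. In Eq.~\ref{eq:mvt}, take the entries of $\bS_{k+1}$ to be the difference quotients, or the entries of $\bD_{k+1}$ where the two potentials coincide. The second paragraph needs only that $\phi$ is Lipschitz, and the third uses $\phi'$ only within $\Ord(\lambda)$ of $\bu_k^-$.

\medskip\noindent
\textbf{Existence of steady states.} The original theorem assumes that a steady state exists. For $\phi$ as in our theorem and small $\lambda$, one always does. Given any $\bd=(\bd_1,\dots,\bd_N)$ with $\max_k\|\bd_k\|\leq1$, set $\vh_1=\bu_1^-$ and $\vh_{k+1}=a_{k+1}\bW_{k+1,k}\,\phi(\vh_k+\bd_k)$. Then define, from the top down,
\[
\bd'_N=\lambda(\ut-\vh_N),\qquad \bd'_k=\lA\bW_{k,k+1}\left[\phi(\vh_{k+1}+\bd'_{k+1})-\phi(\vh_{k+1}+\lI\bd'_{k+1})\right].
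\]
Since $\vh_N=\Ord(1)$ and $\phi$ is Lipschitz, every $\bd_k'$ is $\Ord(\lambda)$. For small $\lambda$, the continuous map $\bd\mapsto\bd'$ therefore sends a nonempty compact convex subset of a Euclidean space into itself. By Brouwer's theorem such a map has a fixed point. At that point, $\bu_k=\vh_k+\bd_k$ and $\ui_k=\vh_{k+1}+\lI\bd_{k+1}$ solve Eqs.~\ref{eq:hid}--\ref{eq:out}.

\medskip\noindent
\textbf{Plasticity in the output area.} With $\eta_N=\eta$, the circuit's update is $\eta\,\mathbf{f}(\vh_N)\,\br_{N-1}^T$ and that of backprop is $\eta\,\mathbf{f}(\bu_N^-)(\br^-_{N-1})^T$. On bounded sets both $f_i$ and $f_i'$ are $\Ord(\lambda)$. By the theorem, $\vh_N-\bu_N^-$ and $\br_{N-1}-\br_{N-1}^-$ are $\Ord(\lambda\gamma)$. The two updates thus differ by $\Ord(\eta\lambda^2\gamma)$, which is $\Ord(\eta\lambda^3)$ in the original regime.

This order cannot be improved. Take $N=2$, one neuron per area, $\phi(u)=u$, $r_0=0$, $u^{\mathrm{trgt}}=1$ and $W_{2,1}=W_{1,2}=1$. The backprop update vanishes because $r_1^-=0$. The steady state has $u_1=\gamma d_2$ and $d_2=\lambda/(1+a_2\lambda\gamma)$, so that $\Delta W_{2,1}=\eta\lambda^2\gamma/(1+a_2\lambda\gamma)^2$.

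\end{document}
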